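# The Thermodynamic Error of Random Walks with Uncertain Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far small errors in the energy differences can bias a Metropolis simulation of a large system. For any finite-range spin system in $d\ge2$ dimensions, if detailed balance holds to relative accuracy $\epsilon$, the free energy per site of the sampled distribution is too high by at most $C(\ln 1/\epsilon)^{-1/(d-1)}$. The bound is independent of the system size and assumes nothing about the rate of convergence. We prove that it is optimal. With bounded couplings and at fixed temperature, unbiased normal noise whose level depends on the move but never exceeds $\sigma$ can cause an error $c(\ln 1/\sigma)^{-1/(d-1)}$. Hence no power of the noise level bounds the bias. Guaranteeing an accuracy $\eta$ by averaging takes $\exp[\Theta(\eta^{1-d})]$ evaluations per move, whereas the penalty method needs only one when the variance is known.

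## I. INTRODUCTION

The algorithm of Metropolis *et al.* [1] samples the Boltzmann distribution $\pi(s)\propto e^{-V(s)}$ by a random walk. (We set $k_BT=1$.) A symmetrically proposed move $s\to s'$ with energy change $\Delta=V(s')-V(s)$ is accepted with probability

$$a_M=\min(1,e^{-\Delta}).$$

Often $\Delta$ can only be estimated. Ceperley and Dewing [2] showed that normal noise of known variance $\sigma^2$ is compensated exactly by adding a penalty $\sigma^2/2$ to the estimate. If the variance must itself be estimated, or if the noise is ignored, detailed balance holds only approximately. They regarded small errors as harmless and suggested tolerances of $10^{-3}$ to $10^{-4}$ for the detailed balance ratio.

In this article we ask what such a tolerance guarantees. Let $\tilde\pi$ be the distribution actually sampled on a set of sites $\Lambda$. We measure its error by the excess free energy per site,

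$$\mathcal F=\frac{D(\tilde\pi\|\pi)}{|\Lambda|},\qquad D(\tilde\pi\|\pi)=\sum_s\tilde\pi(s)\ln\frac{\tilde\pi(s)}{\pi(s)} .$$

### A. Large systems

The usual perturbation bounds for Markov chains [3–5] multiply the error per step by a convergence time of the whole walk. That time grows with the system, and at low temperature it can grow exponentially. Local bounds are available under strong spatial mixing [6], a condition which excludes phase coexistence.

Holley's free energy argument [7] needs no mixing. It shows that translation invariant stationary states of an exactly balanced dynamics are Gibbs states, but it gives no rate for an inexact dynamics.

One might therefore fear that no bound survives the thermodynamic limit. One might instead expect, from linear response, a bound by some power of the error. We show that neither is right. For $d\ge2$, the worst case over systems with a fixed, sufficiently large bound on the range and strength of the interactions is

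$$\mathcal F\asymp\left(\ln\frac1\epsilon\right)^{-1/(d-1)},\tag{1}$$

where $\epsilon$ bounds the error in the detailed balance ratio.

### B. Amplification of weak noise

The upper bound, in Sec. II, combines entropy production [7,8] with the standard estimate of the relaxation time of a block [9]. Related guarantees without mixing have been obtained for exact chains in optimization problems [10,11].

The main work is the lower bound, in Secs. III–V. A violation of detailed balance acts as a weak non-conservative force. We construct a spin system containing a gear train, which amplifies this force exponentially, and a spring, which stores the work done. Weakly driven thermal machines go back to Bennett's Brownian computers [12]. Chains with exponentially weighted conserved charges or exponentially long relaxation paths appear in Refs. [13,14]. In our problem, hard constraints and exact conservation laws are unavailable. Every spin must be free to flip at a rate bounded below independently of $\epsilon$, and the machine must work in the stationary state, after infinitely many breakdowns.

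## II. APPROXIMATE DETAILED BALANCE

Let $\Lambda\subset\mathbb Z^d$ be finite and $s\in\{0,1\}^\Lambda$. For $R\ge2$, an energy is of *class $R$* if $V=\sum_{v\in\Lambda}V_v$, where $|V_v|\le R$ and $V_v$ depends only on spins within distance $R$ of $v$.

Each step proposes to flip a uniformly chosen spin. Estimates are drawn afresh at each step, so the walk is determined by the average acceptance probability $A(s\to s')$. Define

$$\omega(s,s')=\ln\frac{\pi(s)A(s\to s')}{\pi(s')A(s'\to s)} .$$

We call the walk *$\epsilon$-balanced* if $|\omega|\le\epsilon$ and $A\ge a_M/R$ for every move. It then has a unique stationary distribution $\tilde\pi$.

For example, suppose the Metropolis formula is applied to an estimate with mean absolute error at most $\sigma$. Then $|A-a_M|\le\sigma$, and $a_M$ is bounded below. For small $\sigma$ the walk is therefore $O(\sigma)$-balanced, whatever the distribution of the noise.

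**Theorem 1.** *Let $d\ge2$ and $0<\epsilon\le1/2$. Every $\epsilon$-balanced walk for an energy of class $R$ satisfies*

$$\mathcal F\le C(\ln1/\epsilon)^{-1/(d-1)},$$

*where $C$ depends only on $d$ and $R$.*

### A. Entropy production

Let $f=\tilde\pi/\pi$. Summing over unordered pairs that differ by one flip, define

$$\mathcal D(\varphi)=\sum_{\{s,s'\}}\min[\pi(s),\pi(s')]\,[\varphi(s)-\varphi(s')]^2 .$$

**Lemma 1.** $\mathcal D(\sqrt f)\le3R\epsilon^2|\Lambda|$.

*Proof.* Put $F=\tilde\pi(s)A(s\to s')$ and let $F'$ be the reverse flux. Then $\ln(F/F')=\ln f(s)-\ln f(s')+\omega$. By stationarity the terms in $\ln f$ cancel on summation against $F-F'$:

$$\sum(F-F')\ln(F/F')=\sum(F-F')\,\omega .$$

Let $S=\sum(\sqrt F-\sqrt{F'})^2$. The left side is at least $4S$. Since $\sum(F+F')\le|\Lambda|$, the right side is at most $\epsilon\sqrt{2S|\Lambda|}$. Thus $S\le\epsilon^2|\Lambda|/8$. Finally,

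$$\pi(s)A(s\to s')\left[\sqrt{f(s)}-\sqrt{f(s')}\right]^2=\left(\sqrt F-e^{\omega/2}\sqrt{F'}\right)^2\le2\left(\sqrt F-\sqrt{F'}\right)^2+2\epsilon^2F' .$$

Sum this and use $A\ge a_M/R$. ∎

### B. Equilibrium within a block

The next lemma is the canonical path bound [9].

**Lemma 2.** *Let $\mu$ be a Boltzmann distribution on $k$ ordered spins. Suppose that, for each initial segment, the energy terms coupling it to its complement have sup norms adding to at most $K$. Then $\operatorname{Var}_\mu\varphi\le ke^{4K}\mathcal D_\mu(\varphi)$.*

*Proof.* Join $s$ to $t$ by changing spins in order. An intermediate state $z=(t_{\le i},s_{>i})$ and its complement $z'=(s_{\le i},t_{>i})$ satisfy $\mu(s)\mu(t)\le e^{4K}\mu(z)\mu(z')$. For a given directed flip, let $z$ be its less probable endpoint. Since $z'$ then determines $(s,t)$, the pairs using this flip have total weight at most $e^{4K}\mu(z)$. Apply Cauchy–Schwarz along the paths in $\operatorname{Var}_\mu\varphi=\frac12\sum\mu(s)\mu(t)[\varphi(s)-\varphi(t)]^2$. ∎

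To prove Theorem 1, cut $\Lambda$ into blocks $B$ with a grid of spacing $L$. For some translate of the grid, at most $C|\Lambda|/L$ terms of $V$ involve more than one block. Removing them gives a product measure $\prod\pi_B^0$ and changes $\ln\pi$ by at most $C|\Lambda|/L$.

Let $\pi_B$ and $\tilde\pi_B$ be the conditional distributions in $B$ given all other spins. The entropy of $\tilde\pi$ is at least the sum of the mean entropies of the $\tilde\pi_B$. Hence $D(\tilde\pi\|\prod\pi_B^0)\le\sum_B\langle D(\tilde\pi_B\|\pi_B^0)\rangle_{\tilde\pi}$. Restoring the removed terms,

$$D(\tilde\pi\|\pi)\le\sum_B\langle D(\tilde\pi_B\|\pi_B)\rangle_{\tilde\pi}+C|\Lambda|/L .$$

The density $h=\tilde\pi_B/\pi_B$ is at most $e^{CL^d}$, so $h\ln h\le CL^d(h-1)_+$. The inequality between total variation and Hellinger affinity gives $\langle(h-1)_+\rangle_{\pi_B}\le(\operatorname{Var}_{\pi_B}\sqrt h)^{1/2}$. By Lemma 2, with lexicographic order,

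$$\sum_B\langle\operatorname{Var}_{\pi_B}\sqrt h\rangle_{\tilde\pi}=\sum_B\langle\operatorname{Var}_{\pi_B}\sqrt f\rangle_\pi\le e^{CL^{d-1}}\mathcal D(\sqrt f).$$

There are at most $|\Lambda|$ blocks, so Cauchy–Schwarz and Lemma 1 give

$$\mathcal F\le C/L+\epsilon\,e^{CL^{d-1}} .$$

Take $L=\lfloor[\ln(1/\epsilon)/2C]^{1/(d-1)}\rfloor$. If this vanishes, the trivial bound $\mathcal F\le2R+\ln2$ suffices. ∎

The theorem also controls averages. For any observable $O$ and $t>0$, the Gibbs variational inequality gives

$$\langle O\rangle_{\tilde\pi}-\langle O\rangle_\pi\le t^{-1}\left[|\Lambda|\mathcal F+\ln\langle e^{t(O-\langle O\rangle_\pi)}\rangle_\pi\right].$$

If the susceptibility of $O$ per site is at most $\chi$ for fields $|t|\le\sqrt{2\mathcal F/\chi}$, its error per site is at most $\sqrt{2\chi\mathcal F}$.

## III. OPTIMALITY

The logarithm cannot be improved, even for unbiased normal noise. As in Sec. IV of Ref. [2], the variance may depend on the transition.

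**Theorem 2.** *For each $d\ge2$ there are constants $R$ and $c>0$ with the following property. For every sufficiently small $\sigma$ and every sufficiently large cube $\Lambda$, there are an energy of class $R$ and noise levels $\sigma(s,s')=\sigma(s',s)\le\sigma$ such that the walk accepting with probability*

$$\min\left(1,e^{-\Delta-\sigma(s,s')\zeta}\right),$$

*where $\zeta$ is a fresh standard normal variate, is $\sigma^2$-balanced and has*

$$\mathcal F\ge c(\ln1/\sigma)^{-1/(d-1)} .$$

We first describe a one dimensional machine. In Sec. IV each of its bits is replaced by an Ising cube, and in Sec. V we turn on the noise.

### A. A gear train and a spring

Let $b$ be a large constant. The words $1^i0^{b-i}$ and $0^i1^{b-i}$ form a cycle of length $2b$ in $\{0,1\}^b$, on which Hamming distance equals cyclic distance. We identify this cycle with $\mathbb Z_{2b}$, with the zero word as origin.

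A state $x$ consists of $N=2n$ *wheels* $x_j\in\{0,1\}^b$, and we fix $x_{N+1}=0$. Let $\theta_j$ be the point of the cycle nearest to $x_j$, with ties broken by a fixed rule, and let $e_j$ be its distance from $x_j$. The *twist* at junction $j$ is

$$u_j\equiv\theta_j-r_j\theta_{j+1}\pmod{2b},\qquad -b<u_j\le b .$$

There are two kinds of junction:

| | $r_j$ | excess $g_j$ | energy $w_j$ |
|---|---|---|---|
| gear, $j\le n$ | $2$ | $\operatorname{dist}(u_j,\{0,1\})$ | $g_j$ |
| spring, $j>n$ | $1$ | $\operatorname{dist}(u_j,\{-1,0,1\})$ | $g_j+\lvert u_j\rvert/2$ |

On pairs of words of the cycle, $w_j$ is 2-Lipschitz in Hamming distance. Let $\hat w_j$ be a 2-Lipschitz extension to all pairs of words, and define

$$E_j=5e_j+\hat w_j(x_j,x_{j+1}),\qquad E=\sum_jE_j .$$

Each $E_j$ is 7-Lipschitz. A flip toward $\theta_j$ lowers $E$ by at least 1, so $E\ge\sum_j[e_j+w_j(u_j)]$.

Define the *damage* $M$, the *winding* $\Theta$, and a tilted energy $U$ by

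$$M=\sum_j(e_j+g_j),\qquad\Theta=\sum_{j\le n}2^{j-1}u_j+2^n\sum_{j>n}u_j,$$

$$\Phi=2^{-n-1}|\Theta|,\qquad U=E-\Phi .$$

Since $\Phi\le\frac12\sum_{j>n}|u_j|+\frac12+\frac14M$, we have

$$U\ge(M-1)/2 .\tag{2}$$

We need three sets of states:

- $\mathcal G$ consists of the states with $M\le b/20$.
- $\mathcal S$, the *sound* states, have $M=0$ and no two spring twists of opposite sign. On this set $|U|\le1/2$.
- $\mathcal L$, the *slack* states, have fewer than $n/10$ nonzero spring twists. Outside this set $E\ge n/20$.

Counting, with Hoeffding's inequality for the last bound, gives

$$4^n\le|\mathcal S|\le2\cdot4^n,\qquad|\mathcal S\cap\mathcal L|\le2\cdot4^ne^{-n/4}.\tag{3}$$

Suppose $y$ differs from $x$ in one bit of wheel $j$. Then $\theta_j$ changes by some $t$ with $|t|\le2e_j(x)+2$. It follows that

$$M(y)\le7M(x)+7 .\tag{4}$$

If $x\in\mathcal G$, no reduction modulo $2b$ occurs: $u_j$ changes by $t$ and $u_{j-1}$ by $-r_{j-1}t$. Thus $\Theta$ is unchanged for $j\ge2$, and changes by $t$ for $j=1$. In either case

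$$|\Phi(y)-\Phi(x)|\le b\,2^{-n}.\tag{5}$$

So within $\mathcal G$, an exponentially weak force can balance the whole energy of the spring.

### B. Repairing and winding

**Lemma 3.** *For large $n$ the following paths of single bit flips exist.*

*(a) From each $x\in\mathcal L\setminus\mathcal S$ there is a path of at most $N$ steps, along which $E\le E(x)+2$, ending at a state with $E\le E(x)-1/2$. Any state lies on at most $O(N^3)$ of these paths.*

*(b) Each sound state is joined to $0$ by a path of at most $4^n$ steps, along which $M\le1$ and $U\le3$.*

*Proof.* (a) If some $e_j>0$, use one flip toward the cycle.

Otherwise use a *shift* $(i,k,\pm)$, which turns wheels $i+1,\dots,k$ by $\pm1$ in that order. It changes $u_i$ by $\mp r_i$, each intermediate gear twist by $\mp1$, and $u_k$ by $\pm1$. Intermediate spring twists are restored. In particular, a shift can transfer one unit between any two spring junctions, in either direction. Since $x$ is slack, some spring junction is empty, that is, has twist zero. At least one of the following cases applies.

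1. Two spring twists have opposite signs. Transfer a unit so that both approach zero. This lowers $E$ by at least 1.
2. A spring twist has modulus at least 2. Transfer one of its units to an empty spring junction. This lowers $E$ by 1.
3. A gear has $u_i\ge2$. Use $(i,k,+)$, where $k$ is the first later gear with $u_k\le0$, or an empty spring junction if there is none.
4. A gear has $u_i\le-1$. Use $(i,k,-)$, where $k$ is the first later gear with $u_k\ge1$, or an empty spring junction if there is none.

In the last two cases $w_i$ drops by at least 1, no intermediate energy ends higher, and $w_k$ rises by at most $1/2$. During any of these shifts, the junction being crossed adds at most $3/2$ to the energy and the starting junction at most $1/2$. The initial state can be recovered from a state on the path, its position on the path, and the shift or flip used. This gives the multiplicity bound.

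(b) Use shifts with $i=0$, which begin by turning wheel 1. If $\Theta>0$, use $(0,k,-)$ with $k$ the first index having $u_k=1$. If $\Theta<0$, use $(0,k,+)$ with $k$ the first gear having $u_k=0$, or else a spring junction having $u_k=-1$. The result is sound and $|\Theta|$ has decreased by one. On the way, $M\le1$ and $E$ exceeds its starting value by at most $3/2$, so $U\le3$. The only sound state with $\Theta=0$ is $0$. The total length is at most $N(n+1)2^n\le4^n$. ∎

## IV. REALIZATION WITH BOUNDED COUPLINGS

We need the machine to run at a large inverse temperature $\beta$ while the couplings stay bounded. Let $\ell$ be odd and set

$$\beta=\ell^{d-1},\qquad J=\lceil\ln b+C_d\rceil,\qquad\kappa=8J+40,\qquad n=4\kappa\beta,$$

where $C_d$ is a sufficiently large constant depending only on $d$. Since $\kappa=O(\ln b)$, we can fix $b$ so that

$$b\ge40000\,\kappa .\tag{6}$$

From now on $o(1)$ refers to $\ell\to\infty$ and is uniform in $x$.

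**Lemma 4.** *For large $\ell$ there is an energy of class $R(b,d)$ on a box $\Lambda$ of $Nb\ell^d$ spins, together with a map $X$ from configurations to states and sets $\Omega_x\subset\{X=x\}$, with these properties.*

*(a) Each flip changes at most one bit of $X$ and has $|\Delta|\ge|\Lambda|^{-2}$.*

*(b) Both $p(x)=\pi(\Omega_x)$ and $\pi(X=x)$ equal $(1+o(1))e^{-\beta E(x)}/Z$, where $Z=\sum_xe^{-\beta E(x)}$.*

*(c) Let $\mathcal D_x$ be the part of $\mathcal D$ coming from pairs of configurations whose states are both within one bit of $x$. For every $\varphi$ there are numbers $\bar\varphi(x)$ such that, for every $x$ and every $y$ differing from it in one bit,*

$$\sum_{s\in\Omega_x}\pi(s)[\varphi(s)-\bar\varphi(x)]^2\le e^{\kappa\beta}\mathcal D_x(\varphi),\tag{7}$$

$$p(x)[\bar\varphi(x)-\bar\varphi(y)]^2\le e^{\kappa\beta}[\mathcal D_x(\varphi)+\mathcal D_y(\varphi)],\tag{8}$$

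$$\sum_{s\notin\bigcup_x\Omega_x}\pi(s)\varphi(s)^2\le o(1)\langle\varphi^2\rangle_\pi+e^{\kappa\beta}\mathcal D(\varphi).\tag{9}$$

The rest of this section is the proof.

### A. Layers and contours

Place $N$ cubes of side $\ell$ in a row, with a word of $b$ bits at each site. One bit position throughout one cube is a *layer*. Within a layer, each disagreeing pair of neighbors costs $J$. Each of the $\beta$ bonds from cube $j$ to cube $j+1$ carries an energy $W_j$, a function of the two words. For $j=N$ the second word is fixed at zero.

We will choose $W_j$ with $\|W_j-E_j\|_\infty\le1$, so it is 9-Lipschitz. Putting the bits of each word on $b$ consecutive lattice points gives an energy of class $R(b,d)$.

Within a layer, call two edges adjacent if they lie on a common unit square. The connected components $\gamma$ of the disagreeing edges are the *contours*. Each meets every square in an even number of edges, so it is the edge boundary of a unique set $I(\gamma)$ with fewer than $\ell^d/2$ sites. The layer therefore has a unique representation

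$$a+\sum_\gamma\mathbf 1_{I(\gamma)}\pmod2,\qquad a\in\{0,1\},$$

with compatible, that is, mutually non-adjacent contours. We call $a$ its *label*. The labels of all the layers form $X(s)$.

The set $I=I(\gamma)$ contains at most $2|\gamma|$ sites of any face. Indeed, the row perpendicular to the face from such a site either crosses $\gamma$ or lies in $I$. This bounds their number by $|\gamma|+|I|/\ell$. Joining sites of $I$ to sites outside it one coordinate at a time uses each directed edge at most $\ell^{d+1}/4$ times, so $|\gamma|\ge2|I|/\ell$.

Erasing $\gamma$ preserves the label and changes the two junction energies by at most $36|\gamma|$ in total. Conditional on the label and on all other layers, Peierls' argument gives

$$\Pr(\gamma_1,\dots,\gamma_k\text{ are present})\le\prod_ie^{-(J-36)|\gamma_i|}.\tag{10}$$

Call $\gamma$ *short* if $|\gamma|\le\ell/10$. The complement of its bounding box is then connected and contains most of the cube, so $I(\gamma)$ lies inside that box. In particular, a short contour affects a face only if it touches it.

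A layer is *calm* if all its contours are short and, on each of its two end faces, at most $\beta/(20b)$ spins differ from the label. At most $C^k$ contours of size $k$ contain a given edge, where $C$ depends only on $d$. By Eq. (10), a long contour has probability at most $e^{-c\ell}$. The same equation shows that the total size $H$ of the contours touching a given face satisfies

$$\langle e^H\rangle\le\prod_{\gamma\text{ touching the face}}\left[1+e^{-(J-37)|\gamma|}\right]\le\exp(C\beta e^{-J})\le e^{\beta/(80b)} .$$

If all contours are short, the face condition can fail only when $H>\beta/(40b)$. Hence, under the same conditioning,

$$\Pr(\text{the layer is not calm})\le e^{-c\ell}.\tag{11}$$

Let $\Omega_x$ be the configurations with $X=x$ and all layers calm. There are only $Nb=O(\beta)$ layers, so $\pi(\Omega_x\mid X=x)=1-o(1)$.

### B. Tuning the junctions

Let $\rho$ be the distribution of contours in an isolated calm layer. Let $\xi$ and $\xi'$ be the families touching its left and right faces. Their joint probability is a function of $\xi$, times a function of $\xi'$, times $\Xi(\xi,\xi')$. Here $\Xi$ is the partition function of short contours that touch neither face and are compatible with both families.

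We use the theorem of Kotecký and Preiss [15] in the following form. Write $\not\sim$ for incompatibility and suppose $\sum_{\gamma'\not\sim\gamma}e^{-(J-2)|\gamma'|}\le|\gamma|$ for all $\gamma$. Then the logarithm of the partition function of any set of contours is a sum of fixed weights $\phi(\mathcal C)$ over the clusters $\mathcal C$ in that set, and

$$\sum_{\mathcal C\not\sim\gamma}|\phi(\mathcal C)|\,e^{\|\mathcal C\|}\le|\gamma| .$$

A cluster is a collection connected by incompatibility, and $\|\mathcal C\|$ is its total size.

The hypothesis holds for our $J$. In

$$\ln\Xi(\xi,\xi')-\ln\Xi(\xi,\emptyset)-\ln\Xi(\emptyset,\xi')+\ln\Xi(\emptyset,\emptyset),$$

only clusters incompatible with both $\xi$ and $\xi'$ survive. Their size is at least $\ell/2$, so the expression is $O(\ell^de^{-\ell/2})$. Thus $\rho(\xi,\xi')$ is a product distribution up to a uniform factor $1+O(e^{-c\ell})$.

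Let $Y_j$ collect the contours touching the faces at junction $j$, with $Y_0$ for the free end. On $\Omega_x$ the total energy $\mathcal W_j$ of junction $j$ depends only on $Y_j$ and $(x_j,x_{j+1})$. Calmness gives

$$|\mathcal W_j-\beta W_j(x_j,x_{j+1})|\le9\cdot2b\cdot\frac\beta{20b}\le\beta .\tag{12}$$

Therefore $p(x)$ is proportional to $(1+o(1))\prod_jz_j(x_j,x_{j+1})$, where $z_j$ is the mean of $e^{-\mathcal W_j}$ under the product distribution.

By Eq. (12), $-\beta^{-1}\ln z_j=W_j+\mathcal R(W_j)$, where $\mathcal R$ is continuous and $\|\mathcal R\|_\infty\le1$. The map $W\mapsto E_j-\mathcal R(W)$ sends the finite dimensional cube $\|W-E_j\|_\infty\le1$ into itself. We take $W_j$ to be a Brouwer fixed point. Then $z_j=e^{-\beta E_j}$ exactly, which proves (b).

### C. Local relaxation

Given all other layers, a layer is an Ising model with single-site fields. In lexicographic order, Lemma 2 applies with $K=2J\beta$. Its conditional distribution $\mu$, with no restriction on label or contours, satisfies

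$$\operatorname{Var}_\mu\varphi\le\ell^de^{8J\beta}\mathcal D_\mu(\varphi).\tag{13}$$

For any event $B$, we have $\langle\varphi^2\mathbf 1_B\rangle_\mu\le2\operatorname{Var}_\mu\varphi+2\mu(B)\langle\varphi^2\rangle_\mu$. Using Eq. (11) and summing over layers gives Eq. (9).

Let $\pi_x=\pi(\cdot\mid\Omega_x)$ and $\bar\varphi(x)=\langle\varphi\rangle_{\pi_x}$. The Efron–Stein inequality [16] bounds the variance under a product measure by the sum of the mean conditional variances in the separate coordinates. It holds with an extra factor $K^2$ for a measure whose density relative to a product lies in $[1/K,K]$, because every variance involved is a least squares minimum. We apply it twice.

First, under $\pi_x$ the $Y_j$ are independent up to a factor 2. Given them, the cubes are independent. Cube $j$ can thus be generated from $Y_{j-1}$, $Y_j$ and an independent uniform variable $T_j$. Changing $(Y_j,T_j)$ affects only cubes $j$ and $j+1$. Hence

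$$\operatorname{Var}_{\pi_x}\varphi\le4\sum_j\left\langle\operatorname{Var}_{\pi_x}(\varphi\mid\text{all cubes but }j,j+1)\right\rangle_{\pi_x}.$$

Second, by Eq. (12) the conditional distribution of these two cubes is within a factor $e^{6\beta}$ of a product over their layers. Hence

$$\operatorname{Var}_{\pi_x}\varphi\le8e^{12\beta}\sum_{\text{layers}}\left\langle\operatorname{Var}_{\pi_x}(\varphi\mid\text{other layers})\right\rangle_{\pi_x}.$$

Since $\mu(B)\operatorname{Var}_\mu(\varphi\mid B)\le\operatorname{Var}_\mu\varphi$, Eq. (13) proves Eq. (7), with the smaller constant $8\ell^de^{(8J+12)\beta}$.

For Eq. (8), let $s^*$ be $s$ with the relevant layer completely reversed. This maps $\Omega_x$ onto $\Omega_y$, and $\pi(s)\le e^{18\beta}\pi(s^*)$. Let $m$ be the mean of $\varphi$ given the other layers. Write $\bar\varphi(x)-\bar\varphi(y)$ as the sum of the four successive differences of

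$$\bar\varphi(x),\quad\varphi(s),\quad m,\quad\varphi(s^*),\quad\bar\varphi(y).$$

Square, multiply by $\pi(s)$, and sum over $\Omega_x$. The outer differences are bounded by the estimate just proved and the inner ones by Eq. (13). The resulting constant is $O(\ell^de^{(8J+30)\beta})=o(e^{\kappa\beta})$.

Finally, round every term of $V$ to a multiple of $2|\Lambda|^{-2}$ and add $|\Lambda|^{-2}\sum_vs_v$. Every $\Delta$ is now an odd multiple of $|\Lambda|^{-2}$, which gives (a). The energy has changed uniformly by $o(1)$, so (b) and (c) remain true with the same numbers $\bar\varphi(x)$. ∎

## V. THE EFFECT OF NORMAL NOISE

### A. Noise levels

Put $\sigma_\ell=2^{-n/4}$. For an uphill move $s\to s'$ with noise level $\tau\le\sigma_\ell$, completing the square gives

$$A(s\to s')=e^{-\Delta+\tau^2/2}\left\langle\min(1,e^{\Delta-\tau^2+\tau\zeta})\right\rangle,\qquad A(s'\to s)=\left\langle\min(1,e^{\Delta+\tau\zeta})\right\rangle .$$

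Because $\Delta\ge|\Lambda|^{-2}$ and $\sigma_\ell$ is exponentially small, both averages are $1-o(\sigma_\ell^2)$. Thus $A\ge a_M/2$ in both directions. Moreover $\omega(s,s')$ is continuous in $\tau$, vanishes at $\tau=0$, and exceeds $\sigma_\ell^2/3$ at $\tau=\sigma_\ell$.

Let $\lambda=\beta b\,2^{-n}|\Lambda|^2$, and write $x=X(s)$, $x'=X(s')$. We choose the noise level of each pair so that

$$\omega(s,s')=\lambda\Delta+\beta[\Phi(x')-\Phi(x)]\,\mathbf 1_{x,x'\in\mathcal G}.\tag{14}$$

This is possible because, by Eq. (5), the right side lies in $[0,\sigma_\ell^2/3]$ for every uphill move. The walk is $\sigma_\ell^2$-balanced, and Lemma 1 gives

$$\mathcal D(\sqrt f)\le3R\,2^{-n}|\Lambda|\le e^{-2\kappa\beta}.\tag{15}$$

### B. A slack machine is sound

Apply Lemma 4 to $\varphi=\sqrt f$, and put $m(x)=p(x)\bar\varphi(x)^2$. We have $\sum_x\mathcal D_x\le(Nb+1)\mathcal D$. Equations (7), (9) and (15) then show that $\varphi$ is within $o(1)$ of $\sum_x\bar\varphi(x)\mathbf 1_{\Omega_x}$ in $L^2(\pi)$. Consequently

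$$\Big\|\tilde\pi-\sum_xm(x)\pi_x\Big\|_1=o(1).\tag{16}$$

For $x\in\mathcal L\setminus\mathcal S$, let $x=y_0,\dots,y_k$ be the path of Lemma 3(a). Lemma 4(b) and Eq. (8) give

$$m(x)\le4e^{-\beta/2}m(y_k)+4Ne^{(\kappa+2)\beta}\sum_{i<k}\left[\mathcal D_{y_i}(\varphi)+\mathcal D_{y_{i+1}}(\varphi)\right].$$

Sum over $x$. Each state occurs on only $O(N^3)$ paths, so by Eq. (15),

$$\sum_{x\in\mathcal L\setminus\mathcal S}m(x)=o(1).\tag{17}$$

### C. A sound machine winds up

Define

$$\mu=\sum_{x\in\mathcal S\cap\mathcal L}m(x)\pi_x,\qquad B=\bigcup_{x\in\mathcal S\cap\mathcal L}\Omega_x,\qquad B'=\bigcup_{x\in\mathcal S}\Omega_x ,$$

and let $\alpha$ be the total mass of $\mu$. By Eqs. (16) and (17), both $\tilde\pi(B)$ and $\tilde\pi(X\in\mathcal L)$ equal $\alpha+o(1)$.

Run the walk in continuous time, with each spin proposed at rate one, and call its semigroup $P_t$. The stationary distribution is still $\tilde\pi$. We claim that

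$$\mu P_T(B)=o(1),\qquad T=e^{8n}.\tag{18}$$

Consider first the *confined* walk, which rejects any move leaving $\{X\in\mathcal G\}$. By Eq. (14) it satisfies detailed balance exactly for the unnormalized measure

$$\nu(s)=Z\pi(s)\,e^{\lambda V(s)+\beta\Phi(X(s))}\,\mathbf 1_{X(s)\in\mathcal G}.$$

Since $\lambda V=o(1)$, both $\nu(\Omega_x)$ and $\nu(X=x)$ equal $(1+o(1))e^{-\beta U(x)}$ for $x\in\mathcal G$.

Start the confined walk from $\mu$, and let $h_t$ be its density relative to $\nu$. As $|U|\le1/2$ on $\mathcal S$, we have $h_0\le e^\beta$, and hence $h_t\le e^\beta$ for all $t$. By the spectral theorem, the Dirichlet form $\mathcal E$ of the confined walk satisfies

$$\mathcal E(h_T)\le\|h_0\|_{L^2(\nu)}^2/T\le2e^\beta/T .$$

If $M(x)\le1$, all neighbors of $x$ lie in $\mathcal G$ by Eq. (4). On the corresponding configurations $\nu/\pi$ is constant up to a factor $1+o(1)$, by Eq. (5). For such states, Eqs. (7) and (8) therefore hold with $\nu$ in place of $\pi$ and $3\mathcal E$ in place of each $\mathcal D_x$.

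On the paths of Lemma 3(b), $\nu(\Omega_x)\ge e^{-3\beta}/2$. Each step thus changes $\bar h_T$ by at most $e^{\kappa\beta}T^{-1/2}$. The same bound holds for the root mean square deviation of $h_T$ from $\bar h_T(x)$ on $\Omega_x$. Hence

$$\sum_{s\in B'}\nu(s)\,|h_T(s)-\bar h_T(0)|\le|\mathcal S|\,e^\beta(4^n+1)\,e^{\kappa\beta}T^{-1/2}=o(1).$$

The total mass is at most $1+o(1)$. By Eq. (3), the mass in $B$ at time $T$ is therefore at most

$$2\nu(B)/\nu(B')+o(1)\le8e^{\beta-n/4}+o(1)=o(1).$$

It remains to remove the confinement. By Eq. (4), a move out of $\mathcal G$ must start from $M\ge b/200$. Also $\sum_xe^{-\beta M(x)/4}\le4^N$. To see this, sum over the wheels in order: given $x_{j+1}$, at most three words $x_j$ have $e_j+g_j=0$, and the rest contribute at most $2^be^{-\beta/4}\le1$. Equation (2) now gives

$$\nu(M\ge b/200)\le e^\beta\,4^Ne^{-\beta b/800}.$$

The true and confined walks agree until an exit is proposed. The mass of trajectories on which this happens by time $T$ is at most

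$$T\,|\Lambda|\,e^\beta\,\nu(M\ge b/200)\le e^{11n-\beta b/800}=e^{(44\kappa-b/800)\beta}=o(1),$$

by Eq. (6). This proves Eq. (18).

### D. The stored free energy

By Eq. (16), $\|\tilde\pi-\mu\|_1\le1-\alpha+o(1)$. Stationarity gives

$$\alpha+o(1)=\tilde\pi P_T(B)\le\mu P_T(B)+1-\alpha+o(1),$$

so $\alpha\le1/2+o(1)$. Hence $\tilde\pi(X\notin\mathcal L)\ge1/3$ for large $\ell$.

In equilibrium, since $Z\ge1$, this event has probability at most $2^{bN+1}e^{-\beta n/20}$. Relative entropy cannot increase when we retain only the indicator of an event. Therefore

$$D(\tilde\pi\|\pi)\ge\frac13\ln\frac1{\pi(X\notin\mathcal L)}-\ln2\ge\frac{\beta n}{100},\qquad\mathcal F\ge\frac1{200\,b\,\ell}.$$

Given $\sigma$, choose the least odd $\ell$ with $\sigma_\ell\le\sigma$. Then $\ell\le C(\ln1/\sigma)^{1/(d-1)}$. Fill at least half of a large cube with noninteracting copies of the machine, and leave the other spins free and noiseless. The stationary distribution is a product, so the relative entropies add. This proves Theorem 2. ∎

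## VI. COMPARISON WITH OTHER METHODS

### A. Averaging and the penalty

Suppose each evaluation of $\Delta$ is unbiased and normal, with variance at most one. Averaging $k$ evaluations gives $\sigma\le k^{-1/2}$. For large enough $R$ and small $\eta$, Theorems 1 and 2 show that

$$k=\exp\left[\Theta(\eta^{1-d})\right]$$

evaluations per move are necessary and sufficient for the uncorrected walk to guarantee $\mathcal F\le\eta$ throughout class $R$. If the variances are known, the penalty [2] gives $\mathcal F=0$ with $k=1$.

The absence of a power law does not depend on changing the energy with $\sigma$. Partition $\mathbb Z^d$ into slabs parallel to the axis of the machines, with independent thicknesses $3^i$ of probability proportional to $3^{-i}i^{-2}$, for large $i$. Fill each slab with machines of that width. By the law of large numbers, those of width $3^i$ occupy a fraction of order $i^{-2}$ of space. Applying noise only at the appropriate width gives, for this one infinite system and all small $\sigma$, a limiting error in large cubes of at least

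$$c\,(\ln1/\sigma)^{-1/(d-1)}(\ln\ln1/\sigma)^{-2}.$$

### B. Approximate potentials and conserved particles

Suppose instead that the walk uses a fixed approximate energy $V+\psi$, with an error of at most $\epsilon$ in each difference. The range of $\psi$ is at most $\epsilon|\Lambda|$, so $\mathcal F\le\epsilon$. In the worst case, unbiased noise is therefore far more harmful than a systematic error of the same size in the potential.

Theorem 1 also depends on the moves being able to change every local quantity. Consider hard particles hopping on a half-filled segment with $V=0$. Accept moves to the right always, and moves to the left with probability $e^{-\epsilon}$. The stationary weight is $\exp(\epsilon\sum_vvs_v)$. As the segment grows, the particles collect in its right half and $\mathcal F\to\ln2$, for every $\epsilon>0$.

## VII. CONCLUSION

A tolerance on detailed balance does control the thermodynamics of a lattice spin system, at any size and without any assumption on convergence. The control is only logarithmic, and Eq. (1) gives its exact order in every dimension $d\ge2$. In the worst case, restoring detailed balance exactly is exponentially cheaper than averaging the noise away.

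The lower bound is a worst-case statement and its constants are very large. Its couplings vary in space, and the noise level of a move depends on spins within a distance polylogarithmic in $1/\sigma$. We have not determined whether the same law holds for noise of constant variance, or for a fixed translation invariant interaction.
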